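# Optimal Scaling of Quantile Tempering (QuanTA): Dependent Targets and Sharp Cold Temperature Spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel tempering explores a multimodal distribution on $\mathbb R^d$ by swapping states between temperatures. The QuanTA algorithm of Tawn and Roberts accelerates these swaps by rescaling each state about its mode. Its optimal scaling theorem requires i.i.d. components and a fixed inverse temperature $\beta$. This paper removes both restrictions. The limiting acceptance formula and the 0.234 rule are proved for a class of dependent targets satisfying a Poincaré inequality, whose interactions need be neither sparse nor weak. The formula holds uniformly up to $\beta=\infty$. At cold levels the optimal spacing has exact order $\beta^{3/2}d^{-1/2}$ for skewed modes and $\beta^2d^{-1/2}$ for generic symmetric modes, with explicit constants. The exponents guaranteed previously were $5/4$ and $3/2$. Asymptotically optimal schedules are also characterised. The examples include logistic regression with sample size proportional to $d$.

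## 1 Introduction

Suppose that samples are required from a density $\pi$ on $\mathbb R^d$ with several modes. Markov chains with local proposals seldom cross between the modes. *Parallel tempering* (PT), [7], therefore runs chains targeting $\pi_\beta\propto\pi^\beta$ for a schedule of values of $\beta$, and lets neighbouring chains swap states. For i.i.d. product targets the best spacings have order $d^{-1/2}$ and give a swap acceptance rate of 0.234, [3], [13].

Tawn and Roberts [19] introduced QuanTA, which rescales the two states during a swap. Their main theorem gives the 0.234 rule for QuanTA at a fixed $\beta$, for targets with i.i.d. unimodal components. Under a further assumption, their second theorem shows that cold spacings grow faster than linearly in $\beta$. The exponent guaranteed is at best $5/4$, or $3/2$ for symmetric modes, and these are the exponents quoted in later work, [17].

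Independence has remained the main restriction. For random walk Metropolis it has been relaxed, [15], [20]. For tempering, the multimodal results of [18] and [14] still assume i.i.d. components within each mode, and the study of other targets in [10] is empirical. Fixing $\beta$ is a second restriction, since the annealed sampler of [17] uses QuanTA up to $\beta\asymp d$.

Three theorems are proved here. Theorem 1 gives the optimal scaling of QuanTA for dependent targets, uniformly in the temperature, and contains the main theorem of [19]. Theorem 2 finds the exact cold exponents and constants, without the further assumption of [19]. Theorem 3 optimises the whole schedule. The same proofs extend the 0.234 rule for standard PT to dependent targets.

Section 2 recalls the swap moves and Section 3 rewrites them in rescaled coordinates. Section 4 states the results and Section 5 gives examples. The longer proofs are in the Appendix.

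## 2 The PT and QuanTA Swap Moves

Let $x$ and $x'$ be the states at levels $\beta$ and $\beta'$. Standard PT proposes to exchange them. With a single mode placed at the origin, QuanTA proposes
$$(x,x')\to\big((\beta'/\beta)^{1/2}x',\ (\beta/\beta')^{1/2}x\big).\tag{1}$$
This map is a volume-preserving involution, and it is accepted by the Metropolis rule for $\pi_\beta\otimes\pi_{\beta'}$.

With several modes, the space is partitioned into cells $C_k$ containing mode points $\mu_k$. Each state is rescaled about the mode of its own cell, and the proposal is rejected if either state leaves its cell. As in [19], the mode points are taken as known and the chain as stationary. A single cell is considered until Section 4.2.3.

## 3 Modal Rescaling as a Change of Path

Write $\pi\propto e^{-H}$, with $H(0)=0$ and $\nabla H(0)=0$, and put $A=\nabla^2H(0)$. Fix an integer $m\ge3$ such that $\nabla^jH(0)=0$ for $3\le j<m$. Thus $m=3$ is no restriction, and $m=4$ is available when $H$ is even.

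Index the levels by $t=\beta^{-(m-2)/2}$, and put $\sigma_t=t^{1/(m-2)}=\beta^{-1/2}$. The rescaled state $y=x/\sigma_t$ has density
$$\nu_t\propto e^{-U_t},\qquad U_t(y)=\sigma_t^{-2}H(\sigma_ty),\qquad U_0(y)=\tfrac12y^TAy.\tag{2}$$
The value $t=0$ represents $\beta=\infty$. In these coordinates (1) is a plain exchange, so its acceptance rate is
$$a(s,t)=\iint\min\{\nu_s(y)\nu_t(y'),\ \nu_t(y)\nu_s(y')\}\,dy\,dy'.\tag{3}$$

Let $S_t=\partial_tU_t$. With $x=\sigma_ty$,
$$S_t(y)=\frac{\beta^{m/2}}{m-2}\big(x\cdot\nabla H(x)-2H(x)\big),\qquad S_0(y)=\frac1{m!}\nabla^mH(0)[y,\dots,y].\tag{4}$$
A subscript $t$ on an expectation refers to $\nu_t$. Define $J(t)=d^{-1}\mathrm{Var}_t(S_t)$ and
$$\mathcal I(\beta)=\frac1d\mathrm{Var}_{\pi_\beta}\Big(H-\tfrac12x\cdot\nabla H\Big)=\frac{(m-2)^2}{4\beta^m}J(t).\tag{5}$$
The Fisher length between two levels is
$$\Lambda(s,t)=\sqrt d\,\Big|\int_s^t\sqrt{J(v)}\,dv\Big|.\tag{6}$$
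Equivalently, it is $\sqrt d$ times the integral of $\sqrt{\mathcal I}$ between the two inverse temperatures.

## 4 Optimal Scaling of QuanTA in High Dimensions

### 4.1 The Setup and Assumptions

Fix $\mathcal T=[t_-,t_+]$ with $0\le t_-<t_+<\infty$, and a constant $L\geq1$. Neither depends on $d$. Two classes of target are considered.

**(P) Product targets.** $H(x)=\sum_ih(x_i)$ for a fixed $h\in C^m(\mathbb R)$, where $h'$ has polynomial growth and $h(x)/\log|x|\to\infty$ as $|x|\to\infty$. If $t_-=0$, then also $h''(0)>0$ and $h(x)>0$ for $x\ne0$.

**(D) Dependent targets.** The following three conditions hold.

- **(D1)** $H(x)=\frac12x^TAx+W(Bx)$, where $B$ is $n\times d$, $n\le Ld$, and $\|A\|_{op},\|B\|_{op}\le L$. The function $W\in C^{m+1}(\mathbb R^n)$ vanishes at $0$ together with its derivatives of order below $m$, and
$$\sup_z\max_{i_1}\sum_{i_2,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}W(z)|\le L,\qquad2\le j\le m+1.\tag{7}$$
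- **(D2)** For $t\in\mathcal T$, $e^{-U_t}$ is integrable and $\mathrm{Var}_t(f)\le L\,\mathbb E_t|\nabla f|^2$ for all locally Lipschitz $f$.
- **(D3)** For $t\in\mathcal T$, $\mathbb E_t|Y|^2\le Ld$ and $\sum_i\mathbb E_t|(BY)_i|^{4m}\le Ld$.

The matrices $A$ and $B$ may be dense, $L$ may be large, and $H$ need not be convex. Condition (7) holds for sums $\sum_i\psi_i(z_i)$, and for interactions on any graph of bounded degree, when the relevant derivatives are bounded. Condition (D3) says that the rescaled coordinates are of order one on average.

Gaussian targets accept every swap and have no optimal spacing. They are excluded by

**(N)** $J(t)\ge1/L$ for all $t\in\mathcal T$.

Under (P), $J$ is continuous and does not depend on $d$. It vanishes at some $t>0$ only if $xh'=2h$, that is, only if $h$ is quadratic. So (N) holds, for some $L$, for every non-quadratic $h$ when $t_->0$, and whenever $h^{(m)}(0)\ne0$ when $t_-=0$.

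Limits are taken as $d\to\infty$ along an arbitrary sequence of targets satisfying the assumptions. They are therefore uniform over targets in (D) with the same constants.

### 4.2 Scaling Results and Interpretation

Let $\Phi$ be the standard Gaussian distribution function, and put
$$\alpha(\ell)=2\Phi(-\ell/\sqrt2),\qquad g(\ell)=\ell^2\alpha(\ell).$$
The function $g$ is strictly log-concave on $(0,\infty)$. Its maximiser is $\hat\ell\approx1.68$, with $\hat g=g(\hat\ell)\approx0.663$ and $\alpha(\hat\ell)\approx0.234$.

**Theorem 1 (Optimal Scaling for Dependent Targets).** *Assume (N) and either (P) or (D). There is $\delta>0$, independent of $d$, such that the following hold, where a pair $s,t\in\mathcal T$ is called admissible if $|s-t|\le\delta$. Under (P), $\delta$ can be chosen so that every pair is admissible.*

*(i) With the supremum taken over admissible pairs,*
$$\eta_d:=\sup\,\big(1+\Lambda(s,t)^2\big)\,\big|a(s,t)-\alpha(\Lambda(s,t))\big|\to0.\tag{8}$$

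*(ii) Let $\beta=\beta_d$ have index $s\in\mathcal T$, with $\sqrt d\,(s-t_-)\to\infty$. Let $t$ be the index of $\beta+\epsilon$. If $\hat\epsilon$ maximises the expected squared jumping distance $ESJD_\beta=\epsilon^2a(s,t)$ over admissible spacings $\epsilon\in(0,\beta]$, then*
$$\hat\epsilon\,\sqrt{d\,\mathcal I(\beta)}\to\hat\ell,$$
*and the acceptance rate tends to $\alpha(\hat\ell)\approx0.234$.*

*Proof.* See Sections 7.1 and 7.2. There are three stages. First, $J$ is shown to have a modulus of continuity that does not depend on $d$. Second, this is shown to force a Gaussian limit for the log acceptance ratio. Third, spacings much larger than $d^{-1/2}$ are ruled out. ∎

*Remark 1:* The hypotheses of [19, Theorem 1] imply (P) with $m=3$ on any interval with $t_->0$. Indeed, a bounded fourth derivative gives polynomial growth, and regular variation gives $h(x)/\log|x|\to\infty$. Unimodality is not needed here. The bracket $\frac12V-I+\frac1{4\beta}R$ in the arXiv version of that theorem equals $-\mathcal I(\beta)$ by Proposition 4 there, so it should be read in absolute value.

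*Remark 2:* The order $d^{-1/2}$ is a conclusion of part (ii), whereas it is imposed in [19]. Some cap such as $\epsilon\le\beta$ is needed when $t_-=0$. For fixed $d$ the acceptance rate tends to $a(s,0)>0$ as $\epsilon\to\infty$, so $ESJD_\beta$ is unbounded.

#### 4.2.1 Sharp Scalings at Cold Temperatures

With $\xi\sim N(0,A^{-1})$, define
$$c_m=\frac{(m-2)^2}{4\,(m!)^2\,d}\,\mathrm{Var}\big(\nabla^mH(0)[\xi,\dots,\xi]\big).\tag{9}$$

**Theorem 2 (Exact Cold Temperature Scalings).** *Assume (P) or (D), with $t_-=0$. Then*
$$\sup_d|\beta^m\mathcal I(\beta)-c_m|\to0\quad\text{as }\beta\to\infty.$$
*If also $\inf_dc_m>0$, then the following hold as $d\to\infty$.*

*(i) If $\beta\to\infty$ and $\beta=o(d^{1/(m-2)})$, then every maximiser of $ESJD_\beta$ over $(0,\beta]$ satisfies*
$$\hat\epsilon\sim\hat\ell\,\beta^{m/2}/\sqrt{c_md}.$$

*(ii) If $\beta\sim b\,d^{1/(m-2)}$ with $b>0$, and $\beta'/\beta\to\infty$, then the swap between $\beta$ and $\beta'$ has acceptance rate*
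$$\alpha\Big(\frac{2\sqrt{c_m}}{m-2}\,b^{-(m-2)/2}\Big)+o(1).$$

*Proof.* By (4), $c_m=(m-2)^2J(0)/4$. Lemmata 1 and 5, which do not use (N), show that $J(t)\to J(0)$ uniformly in $d$. With (5) this gives the first claim. If $\inf_d c_m>0$, it also gives (N) on some interval $[0,t_0]$, after enlarging $L$.

In case (i), $s\to0$ and $\sqrt d\,s\to\infty$, so Theorem 1(ii) applies. In case (ii), $\Lambda=\sqrt{J(0)}\,b^{-(m-2)/2}+o(1)$, so (8) applies. ∎

*Remark 3:* For product targets,
$$c_3=\frac{5\,h'''(0)^2}{48\,h''(0)^3},\qquad c_4=\frac{h''''(0)^2}{6\,h''(0)^4}.$$
So in the setting of [19, Theorem 2] the exponent is exactly $3/2$ if $h'''(0)\ne0$. It is exactly $2$ if $h'''(0)=0$ and $h''''(0)\neq0$. Under (D), projection onto Hermite polynomials of degree $m$ gives $c_m\ge c\,|\nabla^mH(0)|^2/d$. Here $|\cdot|$ is the Frobenius norm and $c>0$ depends only on $L$ and $m$.

*Remark 4:* Part (ii) shows that one swap reaches arbitrarily cold levels once $\beta\asymp d$, or once $\beta\asymp\sqrt d$ when $m=4$. The first of these is the scale found in [17] for the coldest level of the annealed sampler.

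#### 4.2.2 The Whole Temperature Schedule

Let $t_-=t_0<\dots<t_N=t_+$ be a schedule whose neighbouring pairs are admissible, and put $a_i=a(t_{i-1},t_i)$. A standard idealisation, see [16], treats the level of a state as a random walk. The walk proposes each neighbour with probability $1/2$ and accepts at rate $a_i$. Its mean round trip time is
$$\mathrm{RT}=2(N+1)\sum_{i=1}^N1/a_i.\tag{10}$$

**Theorem 3 (Optimal Schedules).** *Under the assumptions of Theorem 1, put $\Lambda_*=\Lambda(t_-,t_+)$. Then $\inf\mathrm{RT}\sim2\Lambda_*^2/\hat g$. Every sequence of schedules that attains this asymptotically has $N\sim\Lambda_*/\hat\ell$, and all but $o(N)$ of its acceptance rates equal $\alpha(\hat\ell)+o(1)$.*

*Proof.* See Section 7.3. ∎

*Remark 5:* Here $\Lambda_*\asymp\sqrt d$ even if the schedule extends to $\beta=\infty$. It was observed in [14] that superlinear spacings remove a factor $(\log d)^2$ from the cost of reaching $\beta\asymp d$. That argument uses the fixed-$\beta$ spacing rule at levels that grow with $d$. Theorems 1 and 3 supply the uniformity this requires, and the constant.

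#### 4.2.3 Several Modes and Standard Swaps

Suppose that on each cell $C_k$ the target is a constant multiple of $e^{-H_k(x-\mu_k)}$. The number of cells may grow with $d$. Let the $H_k$ satisfy (D) with common constants, or (P) with $h$ taken from a finite list. Write $\nu_{k,t}$ and $\Lambda_k$ for the objects (2) and (6) built from $H_k$, and put $w_k(t)=\pi_\beta(C_k)$.

**Corollary 1.** *Suppose that the modes are separated, in the sense that $\sup_{k,t}\nu_{k,t}(\mu_k+\sigma_tY\notin C_k)\to0$. For positive $s,t\in\mathcal T$ with $|s-t|=O(d^{-1/2})$, the QuanTA acceptance rate is*
$$\sum_{k,l}\mathbb E\min\{w_k(s)w_l(t),\ w_k(t)w_l(s)e^{G_{kl}}\}+o(1),\tag{11}$$
*where $G_{kl}\sim N(-v_{kl}/2,v_{kl})$ and $v_{kl}=\Lambda_k(s,t)^2+\Lambda_l(s,t)^2$.*

For identical modes with constant weights, (11) reduces to $\alpha(\Lambda)+o(1)$. A mixture of this kind appears in [18] for standard swaps and product modes.

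**Corollary 2.** *Assume (D) with $t_->0$. Then Theorems 1 and 3 hold for standard PT, with $\mathcal I(\beta)$ replaced by $d^{-1}\mathrm{Var}_{\pi_\beta}(H)$, also in the definition of $\Lambda$. Assumption (N) is not required.*

Both corollaries are proved in Section 7.3.

## 5 Examples

### 5.1 Strongly Log-concave Targets

Suppose that (D1) holds and $\nabla^2H\succeq I/L$. Then $\nabla^2U_t\succeq I/L$, which implies (D2), [4]. The identity $\mathbb E_t[Y\cdot\nabla U_t]=d$ gives $\mathbb E_t|Y|^2\le Ld$. Each $(BY)_i$ is Lipschitz in $Y$, so its central moments are bounded. After enlarging $L$, (D3) therefore reduces to
$$\sup_{t\in\mathcal T}\sum_i|\mathbb E_t(BY)_i|^{4m}=O(d).\tag{12}$$

This holds if $H$ is even. It also holds if $B=I$ and $H$ is invariant under a transitive group of coordinate permutations, since the means are then equal and hence at most $\sqrt L$ in size. The second case includes skewed modes. Both cases allow $t_-=0$.

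For instance, take $H(x)=\frac12x^TQx+\sum_i\log\cosh x_i$, where $Q$ is any symmetric matrix with spectrum in a fixed compact subset of $(0,\infty)$. Then (D) holds with $m=4$, and $\inf_dc_4>0$ by Remark 3. The optimal cold spacing has order $\beta^2d^{-1/2}$ for $1\ll\beta\ll\sqrt d$.

### 5.2 Logistic Regression

Let $(b_i,r_i)$, $i\le n$, be independent pairs, with covariates $b_i\sim N(0,I/d)$ and responses $r_i\in\{0,1\}$. Let $n/d$ have a limit in $(0,\infty)$. With a standard Gaussian prior and $\psi(z)=\log(1+e^z)$, the negative log posterior is
$$F(x)=\tfrac12|x|^2+\sum_i\big[\psi(b_i\cdot x)-r_i\,b_i\cdot x\big].$$
Let $\mu$ be its minimiser, and put $H(x)=F(\mu+x)-F(\mu)$.

**Proposition 1.** *Let $m=3$ and $t_->0$. For each $p<1$ there is $L$ such that, for all large $d$, (D) and (N) hold with probability at least $p$.*

The proof is in Section 7.4. On these events the 0.234 rule holds for both QuanTA and PT, although every pair of coordinates interacts.

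### 5.3 A Target for which the Limit Fails

The sums in (7) cannot be replaced by operator norms. Take
$$H(x)=\tfrac12|x|^2+\kappa\,\chi(|x|)\cos|x|,$$
where $\kappa>0$ is small, and $\chi$ is smooth with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. This $H$ is even and strongly convex. Each derivative of order at least two has operator norm bounded uniformly in $d$.

For $\beta\in[1,2]$, $U_t$ is within $2\kappa$ of $|y|^2/2$. Hence $a(s,t)\ge e^{-8\kappa}$ for all pairs.

On the other hand, $H-\frac12x\cdot\nabla H=\kappa(\cos|x|+\frac12|x|\sin|x|)$ for $|x|\ge2$. Under $N(0,I/\beta)$ the variable $|x|-\sqrt{d/\beta}$ has a non-degenerate Gaussian limit, so this function has variance of order $d$. The same holds under $\pi_\beta$, since the density ratio is bounded above and below. Thus (N) holds and $\Lambda(s,t)\to\infty$ for fixed $s\ne t$, so (8) fails.

## 6 Conclusion and Further Work

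The 0.234 rule for QuanTA does not require independent components, and its acceptance formula remains valid as the temperature tends to zero. The cold spacings are determined by the first non-vanishing derivative of $H$ beyond the second.

The criteria used here concern swaps in stationarity, and they do not bound the mixing time of the full algorithm. The proof gives no useful rate in (8). For dependent targets, jumps longer than the fixed distance $\delta$ are not covered. These questions are left open.

## 7 Appendix

Constants $c,C>0$ depend only on $L$, $m$, $\mathcal T$ and, under (P), on $h$. A constant $C_\tau$ may also depend on a time horizon $\tau$.

**Definition 1.** The path $(\nu_t)$ is *regular* if there is a bounded non-decreasing function $\omega$, independent of $d$ and with $\omega(0+)=0$, such that the following hold for all $s,t,u\in\mathcal T$.

- **(R0)** $S_t$ has polynomial growth and, for $f$ of polynomial growth,
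$$\mathbb E_tf-\mathbb E_sf=-\int_s^t\mathrm{Cov}_v(f,S_v)\,dv,\qquad\log\frac{\nu_t}{\nu_s}=-\int_s^t(S_v-\mathbb E_vS_v)\,dv.$$
- **(R1)** $\mathbb E_u(S_s-\mathbb E_uS_s)^4\le Cd^2$. In particular, $J\le C$.
- **(R2)** $\mathrm{Var}_u(S_s-S_t)\le d\,\omega(|s-t|)^2$.
- **(R3)** $|J(s)-J(t)|\le\omega(|s-t|)$.

Suppose that, for fixed $d$, one polynomial bounds every $|S_t|$, and each integral $\int(1+|y|)^ke^{-U_t}dy$ is bounded in $t$. Then (R0) follows by applying Fubini's theorem to $e^{-U_t}-e^{-U_s}=-\int_s^tS_ve^{-U_v}dv$ and using the quotient rule.

### 7.1 Regularity of the Path

**Lemma 1 (Product Targets).** *Under (P) the path is regular.*

*Proof.* First let $d=1$. By Taylor's theorem, $xh'(x)-2h(x)=x^mq(x)$ with $q$ continuous and of polynomial growth. So $S_t(y)=y^mq(\sigma_ty)/(m-2)$ is jointly continuous and bounded by one polynomial.

Next, $\sup_te^{-U_t(y)}$ decays faster than every power of $|y|$. This is immediate if $t_->0$. If $t_-=0$, put $\sigma=\sigma_{t_+}$. For each $K$ there is $c_K>0$ with
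$$h(x)\ge\min\{c_Kx^2,\ K\sigma^2\log(1+x^2/\sigma^2)\}.$$
Concavity of the logarithm then gives $U_t(y)\ge\min\{c_Ky^2,K\log(1+y^2)\}$.

This proves (R0) in every dimension. By dominated convergence, $\mathbb E_uS_s^4$, $\mathbb E_u(S_s-S_t)^2$ and $J(t)$ are continuous on the compact set $\mathcal T^3$. This gives (R1)–(R3) for $d=1$. They extend to all $d$ because $S_t$ is a sum of i.i.d. terms. ∎

Assume (D) for the rest of this subsection. Three standard facts are used.

- **(F1)** Under (D2), $\mathbb E_t|f-\mathbb E_tf|^p\le C(p,L)\,\mathbb E_t|\nabla f|^p$ for every $p\ge2$, [11].
- **(F2)** Let $(\nu_v)$ be a weakly continuous curve of laws with finite second moments, solving $\partial_v\nu_v+\mathrm{div}(\zeta_v\nu_v)=0$ in distributions. Then the quadratic Wasserstein distance satisfies $\mathcal W_2(\nu_s,\nu_t)\le\int_s^t\|\zeta_v\|_{L^2(\nu_v)}dv$, [1, Theorem 8.3.1].
- **(F3)** The Langevin semigroup of $\nu_t$ is self-adjoint on $L^2(\nu_t)$, with Dirichlet form $\mathbb E_t|\nabla f|^2$. Under (D2) its spectral gap is at least $1/L$, [4].

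For random vectors in $\mathbb R^d$ or $\mathbb R^n$, put
$$\|Z\|_p=\Big(\frac1d\,\mathbb E\sum_i|Z_i|^p\Big)^{1/p},\qquad\langle Z,Z'\rangle=\frac1d\,\mathbb E[Z\cdot Z'].$$

**Lemma 2 (Basic Estimates).** *Let $s,t\in\mathcal T$. Let $Y,Y'$ be any coupling of any two laws on the path, and let $V$ be any random vector in $\mathbb R^d$. Put $\varepsilon=|s-t|+\|Y'-Y\|_2$. Then:*

*(a) $\|\nabla^2U_t\|_{op}\le C$ and $\mathbb E|\nabla S_t(Y)|^4\le Cd^2$. In particular, $\|\nabla S_t(Y)\|_2\le C$.*

*(b) $\|\nabla S_t(Y')-\nabla S_s(Y)\|_2\le C\varepsilon^{1/m}$.*

*(c) $\|(\nabla^2U_t(Y')-\nabla^2U_s(Y))V\|_2\le C\varepsilon^{1/m}(\|V\|_2+\|BV\|_4)$.*

*(d) $\nabla U_s(Y')-\nabla U_s(Y)-\nabla^2U_s(Y)(Y'-Y)=B^TR$, where*
$$\|R\|_1\le C\|Y'-Y\|_2^2,\qquad\|R\|_2\le C\|Y'-Y\|_2,\qquad\|R\|_4\le C.$$

*Proof.* Let $T$ be a random symmetric tensor of order $j$ whose entries obey the bound (7). Then
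$$\|T[Z_1,\dots,Z_{j-1},\cdot\,]\|_p\le L\prod_l\|Z_l\|_{p_l},\qquad\frac1p=\sum_l\frac1{p_l}\le1.\tag{13}$$
To see this, pair with a dual vector and apply Hölder's inequality with the weights $|T_{i_1\dots i_j}|$, each of whose marginals is at most $L$.

Put $Z=BY$ and $Z'=BY'$. By (D3) and $n\le Ld$, their norms are bounded for $1\le p\le4m$, and $\varepsilon\le C$. Now $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$ and $|\sigma_t-\sigma_s|\le|t-s|^{1/(m-2)}$. Hence
$$\|Z'-Z\|_4+\|\sigma_tZ'-\sigma_sZ\|_4\le C\varepsilon^{1/m}.\tag{14}$$

With $z=By$ and $q(\sigma)=\nabla W(\sigma z)$,
$$\nabla^2U_t(y)=A+B^T\nabla^2W(\sigma_tz)B,\qquad\nabla S_t(y)=\frac{\sigma_t^{1-m}}{m-2}B^T\big(\sigma_tq'(\sigma_t)-q(\sigma_t)\big).$$
The derivatives of $q$ up to order $m-2$ vanish at $0$. Taylor's formula therefore gives a polynomial $P$, depending only on $m$, with
$$\nabla S_t(y)=B^T\int_0^1P(\theta)\,\nabla^mW(\theta\sigma_tz)[z,\dots,z,\cdot\,]\,d\theta.\tag{15}$$
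This also holds at $t=0$, by continuity.

(a) The Hessian bound follows from (13) with $j=2$. Applying (13) to (15) for fixed $y$ gives $|\nabla S_t(y)|^2\le C\sum_i|z_i|^{2(m-1)}$. Square this, and use the Cauchy–Schwarz inequality and (D3).

(b) In (15), first move the point at which $\nabla^mW$ is evaluated. Bound the change by (13) with $j=m+1$, using exponent $4$ for the increment and $4(m-1)$ for the other arguments. Then replace the $m-1$ arguments one at a time, using $j=m$ with exponents $4$ and $4(m-2)$. Each increment is controlled by (14).

(c) Use (13) with $j=3$ and exponents $4,4$, followed by (14).

(d) Take
$$R=\int_0^1\big[\nabla^2W(\sigma_sZ+\theta\sigma_s(Z'-Z))-\nabla^2W(\sigma_sZ)\big](Z'-Z)\,d\theta.$$
By (13) with $j=3$, $\|R\|_1\le C\|Z'-Z\|_2^2$. By (13) with $j=2$, $\|R\|_p\le2L\|Z'-Z\|_p$ for $p=2,4$. ∎

Parts (a) and (b), with (F1), give (R1) and (R2). For fixed $d$, (F1) and (D3) bound every moment of $\nu_t$ uniformly in $t$. The ball $|y|^2\le2Ld$ has mass at least $1/2$, and $|U_t(y)|\le C|y|^2$, so the normalising constants are bounded too. Since $S_t(0)=0$, (15) bounds every $|S_t|$ by one polynomial. Thus (R0) holds.

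It remains to prove (R3). The next two lemmata adapt known tools: synchronous coupling of Langevin diffusions, as in [6], and the Helffer–Sjöstrand covariance representation, [8]. For lattice interface models, a property analogous to (R3) is obtained by homogenisation in [2]. Central limit theorems for linear statistics of spin systems are proved by other methods in [5] and [9].

**Lemma 3 (Coupling).** *Fix $s\in\mathcal T$ and finitely many other $t\in\mathcal T$. There are stationary solutions of*
$$dY^t_r=-\nabla U_t(Y^t_r)\,dr+\sqrt2\,d\Xi_r,$$
*driven by one Brownian motion $\Xi$ that is independent of all the initial values, such that*
$$\|Y^t_r-Y^s_r\|_2\le Ce^{Cr}|t-s|.\tag{16}$$

*Proof.* Say $s<t$. For a test function $\varphi(v,y)$ on $(s,t)\times\mathbb R^d$, (R0), (D2) and Lemma 2(a) give
$$\Big|\int_s^t\mathbb E_v\partial_v\varphi\,dv\Big|=\Big|\int_s^t\mathrm{Cov}_v(\varphi,S_v)\,dv\Big|\le C\sqrt{d\,|t-s|}\,\Big(\int_s^t\mathbb E_v|\nabla\varphi|^2dv\Big)^{1/2}.$$
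By the Riesz representation theorem, the equation in (F2) holds for a field with $\int_s^t\mathbb E_v|\zeta_v|^2dv\le Cd\,|t-s|$. So $\mathcal W_2(\nu_s,\nu_t)\le C\sqrt d\,|t-s|$.

Draw $Y^s_0$ from $\nu_s$, and then draw each $Y^t_0$ conditionally from an optimal coupling. The difference $Y^t-Y^s$ has time derivative
$$-\big(\nabla U_s(Y^t)-\nabla U_s(Y^s)\big)-\int_s^t\nabla S_v(Y^t)\,dv.\tag{17}$$
Lemma 2(a) and Gronwall's inequality now give (16). ∎

For a process $V$ with $C^1$ paths, define its *defect* at level $u$ by
$$D^u_r[V]=\dot V_r+\nabla^2U_u(Y^u_r)V_r+\nabla S_u(Y^u_r).$$

**Lemma 4 (Variance Formula).** *If $V_0$ is a function of the initial values, then*
$$\big|J(u)+\langle\nabla S_u(Y^u_\tau),V_\tau\rangle\big|\le Ce^{-\tau/L}(1+\|V_0\|_2)+C_\tau\sup_{r\le\tau}\|D^u_r[V]\|_2.$$

*Proof.* Drop the index $u$. Let $P_r$ be the semigroup, and let $M_{r,\tau}$ be the Jacobian of the flow from time $r$ to time $\tau$. It solves $\partial_\tau M_{r,\tau}=-\nabla^2U(Y_\tau)M_{r,\tau}$, so $\|M_{r,\tau}\|_{op}\le e^{C\tau}$. Since $\nabla S$ is continuous and of polynomial growth, differentiation under the expectation gives
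$$\nabla P_{\tau-r}S(Y_r)=\mathbb E\big[M_{r,\tau}^T\nabla S(Y_\tau)\,\big|\,\mathcal F_r\big].$$
Here $\mathcal F_r$ is generated by the initial values and by $\Xi$ up to time $r$.

Variation of constants gives
$$V_\tau=M_{0,\tau}V_0+\int_0^\tau M_{r,\tau}\big(D_r[V]-\nabla S(Y_r)\big)\,dr.$$
Pair this with $\nabla S(Y_\tau)$. The defect contributes at most $C_\tau\sup_r\|D_r[V]\|_2$. The other terms equal
$$\langle\nabla P_\tau S(Y_0),V_0\rangle-\frac1d\int_0^\tau\mathbb E[\nabla P_rS\cdot\nabla S]\,dr.$$
By (F3) and the spectral theorem, $\|\nabla P_\tau S(Y_0)\|_2\le Ce^{-\tau/L}$. The integral equals $\mathrm{Var}(S)-\mathrm{Cov}(S,P_\tau S)$, and this covariance lies between $0$ and $e^{-\tau/L}\mathrm{Var}(S)$. ∎

To compare $J(s)$ with $J(u)$, it suffices to find one process with small defect at both levels. By Lemma 2(c), this needs a bound on $\|BV\|_4$. Difference quotients of $Y^t$ in $t$ have such a bound, by (D3), but their defects are only known to be bounded. The key observation is that the defects at very different step sizes are nearly orthogonal. They can therefore be averaged away, as in the Banach–Saks theorem.

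**Lemma 5 (Dimension-free Continuity).** *Under (D), (R3) holds, and so the path is regular.*

*Proof.* Fix $s,u\in\mathcal T$, a horizon $\tau$, and an integer $k\ge2/(t_+-t_-)$. Put $\gamma_1=1/k$ and $\gamma_{j+1}=\gamma_j^4$. Choose a sign so that $t_j=s\pm\gamma_j\in\mathcal T$ for all $j\le k$. Apply Lemma 3 to $s,u,t_1,\dots,t_k$, and define
$$V^j=\frac{Y^{t_j}-Y^s}{t_j-s},\qquad V=\frac1k\sum_{j=1}^kV^j.$$
By (16), stationarity and (D3), for $r\le\tau$,
$$\|V_0\|_2\le C,\qquad\|V_r\|_2\le C_\tau,\qquad\|BV_r\|_4\le C/\gamma_k.\tag{18}$$

Fix $r\le\tau$. Let $R^j$ be the remainder in Lemma 2(d) for the pair $Y^s_r,Y^{t_j}_r$, and put $\rho^j=R^j/(t_j-s)$. By (17),
$$D^s_r[V^j]=-B^T\rho^j+\frac1{t_j-s}\int_s^{t_j}\big(\nabla S_s(Y^s_r)-\nabla S_v(Y^{t_j}_r)\big)\,dv.$$
By Lemma 2(b) and (16), the last term has $\|\cdot\|_2$-norm at most $C_\tau k^{-1/m}$. By Lemma 2(d) and (16),
$$\|\rho^j\|_1\le C_\tau\gamma_j,\qquad\|\rho^j\|_2\le C_\tau,\qquad\|\rho^j\|_4\le C/\gamma_j.$$
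Interpolating between the first two bounds gives $\|\rho^j\|_{4/3}\le C_\tau\gamma_j^{1/2}$. So for $i<j$,
$$|\langle\rho^i,\rho^j\rangle|\le\|\rho^i\|_4\|\rho^j\|_{4/3}\le C_\tau\gamma_j^{1/2}/\gamma_i\le C_\tau\gamma_i\le C_\tau/k.$$
Hence $\|k^{-1}\sum_j\rho^j\|_2^2\le C_\tau/k$, and therefore
$$\|D^s_r[V]\|_2\le C_\tau k^{-1/m}.$$

Lemma 2(b) and (c), with (16) and (18), also give
$$\|D^u_r[V]-D^s_r[V]\|_2\le C_\tau\gamma_k^{-1}|u-s|^{1/m},$$
$$\big|\langle\nabla S_u(Y^u_\tau)-\nabla S_s(Y^s_\tau),V_\tau\rangle\big|\le C_\tau|u-s|^{1/m}.$$
Applying Lemma 4 at $s$ and at $u$, with the same $V$, yields
$$|J(u)-J(s)|\le Ce^{-\tau/L}+C_\tau k^{-1/m}+C_\tau\gamma_k^{-1}|u-s|^{1/m}.$$
None of the constants $C,C_\tau$ depends on $d$, $s$, $u$ or $k$. Choose $\tau$ large, then $k$ large, and then $|u-s|$ small. ∎

### 7.2 Proof of Theorem 1

For a regular path, (R1)–(R3) give $|\mathrm{Cov}_v(S_s,S_v)-d\,J(s)|\le Cd\,\omega(|v-s|)$. By (R0),
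$$\big|\mathbb E_tS_s-\mathbb E_sS_s+(t-s)\,d\,J(s)\big|\le Cd\,|t-s|\,\omega(|t-s|).\tag{19}$$
The next lemma is local asymptotic normality in the sense of Le Cam, and its proof is a contiguity argument.

**Lemma 6 (Asymptotic Gaussianity).** *Let the path be regular, and let $s=s_d$ and $t=t_d$ satisfy $|t-s|=O(d^{-1/2})$. Put $\Lambda=\Lambda(s,t)$. Then the law of $\log(\nu_t/\nu_s)$ under $\nu_s$ is at bounded Lipschitz distance $o(1)$ from $N(-\Lambda^2/2,\Lambda^2)$.*

*Proof.* Put $X=(S_s-\mathbb E_sS_s)/\sqrt d$. It suffices to work along subsequences on which $J(s)\to j$, $\sqrt d\,(t-s)\to\theta_0$, $X\Rightarrow X_\infty$ under $\nu_s$, and $s$ stays in one half of $\mathcal T$.

Let $u=u_d\in\mathcal T$ be any sequence with $\sqrt d\,(u-s)\to\theta\in\mathbb R$, and put $\lambda=\log(\nu_u/\nu_s)$. For $v$ between $s$ and $u$, write
$$S_v-\mathbb E_vS_v=\sqrt d\,X+(\mathbb E_sS_s-\mathbb E_vS_s)+G_v,\qquad G_v=S_v-S_s-\mathbb E_v(S_v-S_s).$$
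By (19), the middle term is $(v-s)\,d\,(j+o(1))$.

Let $w\in\{s,u\}$. Under $\nu_w$, $G_v$ has variance $o(d)$ by (R2). By (R0)–(R2), its mean is at most $Cd\,|w-v|\,\omega(|v-s|)=o(\sqrt d)$ in size. These bounds are uniform in $v$. Also, $X$ is bounded in $L^2(\nu_w)$ by (R1) and (19). Integrating over $v$ as in (R0) gives
$$\lambda=-\theta X-\tfrac12\theta^2j+o(1)\quad\text{in both }L^2(\nu_s)\text{ and }L^2(\nu_u).\tag{20}$$

In particular, $\lambda$ is tight under $\nu_u$. Since $\mathbb E_s[e^\lambda;\lambda>M]=\nu_u(\lambda>M)$, the variables $e^\lambda$ are uniformly integrable under $\nu_s$. Passing to the limit in $\mathbb E_se^\lambda=1$ gives
$$\mathbb Ee^{-\theta X_\infty}=e^{\theta^2j/2}.$$
Every $\theta$ in one of the two half-lines can be realised by some sequence $u_d$. A Laplace transform that is finite on an open interval determines the law, so $X_\infty\sim N(0,j)$.

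Finally, take $u=t$ in (20), and note that $\Lambda^2\to\theta_0^2j$ by (R3). ∎

**Lemma 7 (Over-ambitious Spacings).** *For a regular path satisfying (N), there is $\delta>0$ such that $a(s,t)\le C\Lambda(s,t)^{-4}$ whenever $0<|s-t|\le\delta$. Under (P) and (N), the bound holds for all $s\ne t$.*

*Proof.* By (19) and (N), $\delta$ can be chosen so that $|\mathbb E_tS_s-\mathbb E_sS_s|\ge d\,|t-s|/(2L)$ for $|s-t|\le\delta$. Let $E$ be the set on which $S_s$ is nearer to $\mathbb E_sS_s$ than to $\mathbb E_tS_s$. By (3), (R1) and Markov's inequality,
$$a(s,t)\le\nu_s(E^c)+\nu_t(E)\le\frac{Cd^2}{d^4|t-s|^4}\le C\Lambda(s,t)^{-4}.$$

Under (P), let $\varrho(s,t)=\int\sqrt{\nu_s\nu_t}$, computed in one dimension. Then $a(s,t)\le\varrho(s,t)^{2d}$ by (3), and $\varrho$ is continuous by the domination in Lemma 1.

Suppose that $\varrho(s,t)=1$ with $s<t$. Then $U_s=U_t$. If $s=0$, this says that $h$ is quadratic. If $s>0$, it says that $h(x)=\theta^{-2}h(\theta x)$ for some $\theta\in(0,1)$, and iteration again gives $h(x)=h''(0)x^2/2$. Both cases contradict (N).

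By compactness, $a(s,t)\le e^{-cd}$ for $|s-t|\ge\delta$. This suffices, because $\Lambda\le C\sqrt d$. ∎

*Proof of Theorem 1.* The path is regular by Lemma 1 or Lemma 5.

(i) Fix $M\geq 1$. If $\Lambda\le M$, then $|s-t|=O(d^{-1/2})$ by (N). The log acceptance ratio is
$$\log\frac{\nu_t}{\nu_s}(Y)+\log\frac{\nu_s}{\nu_t}(Y'),$$
with $Y\sim\nu_s$ and $Y'\sim\nu_t$ independent. By Lemma 6, its law is within $o(1)$ of that of $G\sim N(-\Lambda^2,2\Lambda^2)$. A direct calculation, as in [12], gives $\mathbb E[1\wedge e^G]=\alpha(\Lambda)$. Since the sequences $s_d,t_d$ were arbitrary, $a-\alpha(\Lambda)\to0$ uniformly on $\{\Lambda\le M\}$.

If $\Lambda>M$, Lemma 7 bounds the expression in (8) by $C/M^2$. Now let $M\to\infty$.

(ii) By (5) and the mean value theorem, for some $\tilde\beta\in[\beta,\beta+\epsilon]$,
$$d\,\mathcal I(\beta)\,\epsilon^2=(\tilde\beta/\beta)^m\,d\,J(s)\,(s-t)^2.$$
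This is at most $C\Lambda^2$, since $\epsilon\le\beta$. On $\{\Lambda\le M\}$ one has $|s-t|=O(d^{-1/2})=o(s)$, so by (R3) it equals $(1+o(1))\Lambda^2$ uniformly there. Since $g$ vanishes at infinity, part (i) gives
$$d\,\mathcal I(\beta)\,ESJD_\beta=g(\Lambda)+o(1),$$
uniformly over the permitted spacings. For large $d$ the value $\Lambda=\hat\ell$ is attained by a permitted spacing, because $\sqrt d\,(s-t_-)\to\infty$. So every maximiser has $\Lambda\to\hat\ell$, and both claims follow. ∎

### 7.3 Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Put $\ell_i=\Lambda(t_{i-1},t_i)$, so that $\sum_i\ell_i=\Lambda_*\asymp\sqrt d$. By (8) and the Cauchy–Schwarz inequality,
$$\frac{\mathrm{RT}}2\ge N\sum_i\frac{\ell_i^2}{g(\ell_i)+\eta_d}\ge\frac{N\sum_i\ell_i^2}{\hat g+\eta_d}\ge\frac{\Lambda_*^2}{\hat g+\eta_d}.\tag{21}$$
The schedule with $N=\lceil\Lambda_*/\hat\ell\rceil$ and equal $\ell_i$ is admissible for large $d$. It has $\mathrm{RT}\sim2N^2/\alpha(\hat\ell)\sim2\Lambda_*^2/\hat g$.

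For asymptotically optimal schedules, every inequality in (21) is asymptotically an equality. Let $I$ be uniform on $\{1,\dots,N\}$, and put $\bar\ell=\Lambda_*/N$. The last inequality forces $\ell_I/\bar\ell\to1$ in $L^2$. The middle one forces
$$\mathbb E\Big[(\ell_I/\bar\ell)^2\Big(\frac{\hat g+\eta_d}{g(\ell_I)+\eta_d}-1\Big)\Big]\to0.$$
The integrand is non-negative, so $g(\ell_I)\to\hat g$ in probability. Hence $\ell_I\to\hat\ell$ in probability and $\bar\ell\to\hat\ell$. The claim about acceptance rates follows from (8). ∎

*Proof of Corollary 1.* Encode a state $x\in C_k$ at level $t$ as $(k,(x-\mu_k)/\sigma_t)$. The swap exchanges the two codes. A state leaves its cell exactly when its code has zero density at the new level. So (3) holds for the laws of the codes.

By separation, these laws are within $o(1)$ in total variation of $w_k(t)\nu_{k,t}(y)$. Making this replacement changes (3) by $o(1)$. Now condition on the two labels and apply Lemma 6. The error is uniform in the labels, because any sequence of labels gives a regular path, and the functions $z\mapsto1\wedge e^{z+b}$ are bounded and Lipschitz uniformly in $b$. ∎

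*Proof of Corollary 2.* Use the path $U_t=tH$ with $t=\beta$, so that $S_t=H$. Since $\beta$ ranges over a compact subset of $(0,\infty)$, (D2) and (D3) hold for this path by rescaling.

Parts (a) and (b) of Lemma 2 hold because $\nabla H$ is Lipschitz and vanishes at $0$, and $\mathbb E|Y|^4\le Cd^2$ by (F1). Parts (c) and (d) are proved as before, with an extra term $C|t-s|\,\|V\|_2$ in (c). Lemmata 3–7 use the form of the path only through these estimates. In the proof of Theorem 1(ii), the factor $(\tilde\beta/\beta)^m$ is now absent.

For (N), differentiating $\mathbb E_{\pi_\beta}[x\cdot\nabla H]=d/\beta$ gives $\mathrm{Cov}(H,x\cdot\nabla H)=d/\beta^2$. Also $\mathrm{Var}(x\cdot\nabla H)\le Cd$ by (D2) and (D3). Hence $\mathrm{Var}(H)\ge cd$. ∎

### 7.4 Proof of Proposition 1

Let $B$ have rows $b_i$. Standard Gaussian estimates show that, with probability tending to one,
$$\|B\|_{op}\le C,\qquad\tfrac12\le|b_i|^2\le2,\qquad|b_i\cdot b_l|\le C\sqrt{(\log d)/d}\quad(i\ne l).\tag{22}$$
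Put $\zeta=B\mu$. Let $W(z)$ be $\sum_i\psi(\zeta_i+z_i)$ minus its second-order Taylor polynomial at $0$. Then (D1) holds on the event (22), and $\nabla^2H\succeq I$. By Section 5.1, it remains to check (12) and (N).

*Condition (12).* Let $e_\beta$ be the mean minus the mode of the law proportional to $e^{-\beta F}$. Let $F^i$ and $e^i_\beta$ be the corresponding objects with observation $i$ deleted.

The deleted term $f_i$ is convex and $|b_i|$-Lipschitz. As its weight runs from $0$ to $1$, the mode moves by at most $|b_i|$. The mean has velocity $-\beta\,\mathrm{Cov}(X,f_i)$, whose norm is at most $|b_i|$ by the Poincaré inequality. So $|e_\beta-e^i_\beta|\le2|b_i|$.

Strong convexity gives $|e^i_\beta|^2\le d/\beta$. The Poincaré inequality and integration by parts give
$$|\partial_\beta e^i_\beta|^2=|\mathrm{Cov}(X,F^i)|^2\le C\,\mathbb E|\nabla F^i|^2\le C\,\mathbb E\Delta F^i\le C\Big(d+\sum_{l\ne i}|b_l|^2\Big).$$
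Let $[\beta_-,\beta_+]$ be the range of $\beta$. Then
$$\sup_\beta|b_i\cdot e_\beta|\le2|b_i|^2+|b_i\cdot e^i_{\beta_-}|+\int_{\beta_-}^{\beta_+}|b_i\cdot\partial_\beta e^i_\beta|\,d\beta.$$
The vector $b_i\sim N(0,I/d)$ is independent of the curve $e^i$, so the right side has a bounded twelfth moment. Summing over $i$ and applying Markov's inequality gives (12) with any prescribed probability below one.

*Condition (N).* Work on the event (22) and fix $\beta$. Put
$$G=x\cdot\nabla H-2H=\sum_iq_i(b_i\cdot x),\qquad\text{where }q_i''(z)=z\,\psi'''(\zeta_i+z).$$
Then $|q_i^{(j)}(z)|\le C(1+|z|)$ for $1\le j\le4$. Under $\pi_\beta$, put $K_0=\mathrm{Var}(G)=4d\,\mathcal I(\beta)$ and, for $1\le j\le4$,
$$K_j=\mathbb E|\nabla^jG|^2=\mathbb E\sum_{i,l}q_i^{(j)}q_l^{(j)}(b_i\cdot b_l)^j.$$
The $j$th entrywise power of $BB^T$ has operator norm at most $\|B\|_{op}^{2j}$, so $K_j\le Cd$.

Let $\mathcal L$ be the Langevin generator, and let $f$ be an entry of $\nabla^jG$. Integration by parts gives
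$$\mathbb E|\nabla f|^2=-\mathrm{Cov}(f,\mathcal Lf),\qquad\mathbb E(\mathcal Lf)^2=\mathbb E|\nabla^2f|^2+\beta\,\mathbb E[\nabla f^T\,\nabla^2H\,\nabla f].$$
Summing over the entries and using the Cauchy–Schwarz inequality,
$$K_{j+1}^2\le CK_j(K_{j+1}+K_{j+2})\le Cd\,K_j,\qquad j=0,1,2.$$
It therefore suffices to show that $K_3\ge cd$.

By (22), the matrix $((b_i\cdot b_l)^3)$ has diagonal entries at least $1/8$ and absolute off-diagonal row sums $o(1)$. So $K_3\ge\frac1{10}\sum_i\mathbb E\,q_i'''(b_i\cdot X)^2$ for large $d$.

Now $|\mu|\le|\nabla F(0)|\le C\sqrt d$ and $\mathbb E|BX|^2\le Cd$. So at least half of the indices satisfy $|\zeta_i|\le C$ and $\mathbb E(b_i\cdot X)^2\le C$. Each $b_i\cdot X$ also has density at most $C$. This follows by conditioning on the directions orthogonal to $b_i$, since $\nabla^2H$ is bounded.

For each value of $\zeta_i$, the function $q_i'''$ is analytic and not identically zero. By compactness, for fixed $M$ the Lebesgue measure of $\{|z|\le M:|q_i'''(z)|\le\theta\}$ tends to $0$ with $\theta$, uniformly over $|\zeta_i|\le C$. Hence $\mathbb E\,q_i'''(b_i\cdot X)^2\ge c$ for these indices, uniformly in $\beta$. This gives $K_3\ge cd$. ∎
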